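\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\rk}{\operatorname{rank}_{+}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title[Doubly exponentially close nonnegative approximations]{Doubly exponentially close nonnegative approximations of $0/1$ tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lim and Comon showed that a nonnegative tensor lies at a positive distance from the tensors of lower nonnegative rank. We determine how small this distance can be. For each fixed order $k\geq2$, its minimum over $n\times\dots\times n$ tensors with entries $0$ and $1$ is $2^{-2^{\Theta(n^k)}}$ as $n\to\infty$, which is doubly exponentially small in the number of entries. This holds for the entrywise $l^1$- and $l^2$-norms and for the Kullback--Leibler divergence, and a perturbation of a single entry achieves it. There are also $0/1$ tensors for which every minimal na\"{\i}ve Bayes model has a nonzero conditional probability this small.
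\end{abstract}
\maketitle

\section{Prologue}

Harshman conjectured, and Lim and Comon \cite{LC} proved, that nonnegative \textsc{parafac} cannot degenerate. A tensor of nonnegative rank greater than $r$ keeps a positive distance from those of nonnegative rank at most $r$, and the parameters of a fit cannot escape to infinity. This article asks how small that distance can be, and how close to zero the nonzero parameters can be forced to come.

In Section~\ref{sec:examples} we construct $0/1$ tensors for which these quantities are doubly exponentially small in the number of entries. In Section~\ref{sec:optimal} we show that nothing substantially worse can happen.

\section{Introduction}

The \textit{nonnegative rank} $\rk(A)$ of a nonnegative tensor of order $k$ is the least $r$ for which
\begin{equation}\label{ntd}
A=\sum\nolimits_{p=1}^{r}\delta_p\,\mathbf{u}_p\otimes\mathbf{v}_p\otimes\dots\otimes\mathbf{z}_p,
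\qquad \lVert\mathbf{u}_p\rVert_1=\dots=\lVert\mathbf{z}_p\rVert_1=1,
\end{equation}
with all scalars and vectors nonnegative. When $A$ is scaled to be a joint probability distribution, $\rk(A)$ is the least number of hidden states in a na\"{\i}ve Bayes model for $A$, and the vectors list the conditional probabilities \cite[Section 4]{LC}.

For real tensors, the set of tensors of rank at most $r$ need not be closed \cite{dSL}. In contrast, $\mathcal{S}_r=\{X\geq0\mid\rk(X)\leq r\}$ is closed \cite[Theorem 6.1 and Proposition 6.2]{LC}. Writing $\lVert\,\cdot\,\rVert_E$ for the entrywise $l^1$-norm, we therefore have
\begin{equation}\label{positive}
\dist(A,\mathcal{S}_r):=\min\nolimits_{X\in\mathcal{S}_r}\lVert A-X\rVert_E>0
\qquad\text{whenever }\rk(A)>r.
\end{equation}
The proof is by compactness and gives no estimate. Yet an estimate is needed before one can conclude from a small residual that an exact decomposition exists. For the simplest data, the relevant quantities are
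\[
\gamma_k(n,r):=\min\{\dist(A,\mathcal{S}_r)\mid A\in\{0,1\}^{n\times\dots\times n},\ \rk(A)>r\},
\qquad
\gamma_k(n):=\min_{1\leq r<n^{k-1}}\gamma_k(n,r).
\]

For ordinary matrix rank the corresponding question is classical. A nonsingular $n\times n$ matrix of zeros and ones has determinant at least $1$ in absolute value, so its distance from the singular matrices is at least $n^{-n}$. Alon and Vu \cite{AV} showed that the worst case is $n^{-(1/2+o(1))n}$. Thus $O(n\log n)$ bits of accuracy always suffice.

Less is known for nonnegative rank. The set $\mathcal{S}_r$ is semialgebraic \cite{QCL}, so general separation bounds \cite{JPT} apply. They are doubly exponential in the number of parameters in \eqref{ntd}. Repeated squaring shows that such bounds are unavoidable for arbitrary polynomial systems \cite[Example 13]{JPT}, but \eqref{ntd} is a very special system.

The closest earlier result that we know is Shitov's universality theorem \cite{Sh}, which encodes arbitrary polynomial systems in nonnegative matrix factorizations and can be applied to repeated squaring. That encoding spends several rank-$1$ terms on each scalar variable \cite[Theorem 7]{Sh}. It therefore fits only $O(r)$ squarings into a factorization with $r$ terms, and only $O(n)$ into an $n\times n$ matrix. Other lower bounds concern irrationality \cite{CKMSW}, the degree of the number field needed for a minimal decomposition \cite{WY}, and approximate nonnegative rank at constant entrywise error \cite{GKY}. We are not aware of an earlier determination of the order of $\log\log(1/\gamma_k(n))$ for any $k$.

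Our main results, proved in Sections~\ref{sec:examples} and~\ref{sec:optimal}, are as follows. For each $k\geq2$ there are constants $c,C>0$ such that
\begin{equation}\label{main}
2^{-2^{Crn}}\leq\gamma_k(n,r)\leq2^{-2^{c\,r\min(r,n)}}
\qquad\text{whenever }C\leq r\leq\lfloor n/2\rfloor^{k-1}.
\end{equation}
The top exponents agree up to a constant factor once $r$ is at least a fixed fraction of $n$. In particular, for fixed $k$ and $n\to\infty$,
\[
\gamma_k(n)=2^{-2^{\Theta(n^k)}}.
\]
In the same range of $r$, there are $0/1$ tensors of nonnegative rank $r$ for which every decomposition \eqref{ntd} has a nonzero vector entry no larger than the upper bound in \eqref{main}.

The lower bound in \eqref{main} is a direct application of \cite{JPT}. Our contribution is the upper bound, which requires a number of consecutive squarings proportional to the number of parameters. Sections~\ref{sec:prescribed} and~\ref{sec:systems} show that a nonnegative factorization of size $O(q)$ can enforce any fixed number of equations between $q\times q$ matrices. The use of a rigid submatrix to create variable entries follows Shitov \cite{Sh}, but each of our submatrices creates a whole row and column of independent variables. Section~\ref{sec:squaring} then obtains about $q^2/4$ consecutive squarings from one matrix product. It borrows the layout of scalar products in Strassen's degeneration of matrix multiplication to a diagonal tensor \cite{St}. The output of the product must be fed back to its inputs in a different arrangement, and we do this with a bounded number of equations by combining the Walsh transform with Hua's identity \cite{Hua}.

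\section{Tensors, slices, and patterns}\label{sec:notation}

The order $k\geq2$ is fixed throughout, and $[m]=\{1,\dots,m\}$. As in \cite{LC}, $\lVert\,\cdot\,\rVert_F$ is the entrywise $l^2$-norm. We write $I$ for an identity matrix, $J$ for a matrix of ones, and $\e_i$ for a standard basis vector.

A \textit{term} is a nonzero outer product of nonnegative vectors, and a \textit{decomposition} is a sum of terms. A decomposition of $A$ is \textit{minimal} if it has $\rk(A)$ terms. A \textit{box} is a Cartesian product of nonempty sets of indices. The support of each term in a decomposition of $A$ is a box contained in the support of $A$.

Call a positive entry of $A$ \textit{isolated} if it is the only nonzero entry on each of the $k$ axis-parallel lines through it. A term that is positive there is supported there alone. A minimal decomposition therefore has exactly one term for each isolated entry, and its other terms form a minimal decomposition of what remains. In $[n]^k$, no two of the $n^{k-1}$ positions with coordinate sum divisible by $n$ lie on an axis-parallel line. Hence some $0/1$ tensor has nonnegative rank $n^{k-1}$, and $\gamma_k(n,r)$ is defined for all $1\leq r<n^{k-1}$.

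Fixing the last $k-2$ indices of a tensor gives a matrix, called a \textit{slice}. When these indices range over $[m]$, the slices are indexed by $\Lambda=[m]^{k-2}$, which is a single point if $k=2$. Two points of $\Lambda$ are \textit{adjacent} if they differ in exactly one coordinate. The indicator $\mathbf{1}_B$ of a box $B\subseteq\Lambda$ is an outer product of $0/1$ vectors.

A \textit{pattern} is an array with entries in $\{0,1,*\}$. A real array \textit{fits} a pattern if it has the prescribed zeros and ones, and its entries at the stars lie in $[0,1]$.

\section{Nonnegative decompositions with prescribed entries}\label{sec:prescribed}

We will show that the zeros and ones of a tensor can force the factors of its decompositions to fit given patterns. Define $\g_0,\dots,\g_4\in\mathbb{R}^{10}$ to have last four coordinates zero and first six coordinates
\[
\begin{array}{c|cccccc}
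\g_0&1&1&0&0&0&0\\
\g_1&0&0&1&0&1&0\\
\g_2&0&0&0&1&0&1\\
\g_3&1&0&1&1&0&0\\
\g_4&0&1&0&0&1&1
\end{array}
\]
Any two of these vectors have at most one $1$ in common. Consider the symmetric $0/1$ matrix
\begin{equation}\label{core}
Q=\g_0\otimes\g_0+\sum\nolimits_{j=1}^{4}(\e_{6+j}\otimes\g_j+\g_j\otimes\e_{6+j}).
\end{equation}

\begin{lemma}\label{lem:core}
Up to the order of its terms, \eqref{core} is the only decomposition of $Q$ with at most nine terms.
\end{lemma}

\begin{proof}
Let $\Gamma_0=\{1,2\}\times\{1,2\}$. Let $\Gamma_1$ consist of the positions of the eight ones in rows $7$--$10$ and columns $3$--$6$, and let $\Gamma_2$ be its transpose. The matrix $Q$ vanishes on $\{7,\dots,10\}^2$, on $\{1,2\}\times\{3,\dots,6\}$, and on the transpose of the latter set. So no term meets two of $\Gamma_0,\Gamma_1,\Gamma_2$.

A term meets $\Gamma_1$ within a single row or a single column, and hence in at most two positions. The same is true of $\Gamma_2$. There are thus exactly nine terms: one meets $\Gamma_0$, four meet $\Gamma_1$, and four meet $\Gamma_2$. The first covers $\Gamma_0$. Since no larger box in the support of $Q$ contains $\Gamma_0$, that term is $\g_0\otimes\g_0$.

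The positions in $\Gamma_1$ are the edges of an $8$-cycle on four rows and four columns, and the four terms meeting $\Gamma_1$ split them into pairs of adjacent edges. Either every pair lies in a row or every pair lies in a column. The terms meeting $\Gamma_2$ vanish in rows $7$--$10$, so the entry $(9,1)$ is covered by a term meeting $\Gamma_1$. If the pairs lay in columns, two of $\g_1,\dots,\g_4$ would then have two ones in common. So the pairs lie in rows.

The term containing the pair in row $6+j$ is supported in that row, because no other row of $Q$ has ones in both columns of the pair. No other term meets that row, so the term equals $\e_{6+j}\otimes\g_j$. The argument for $\Gamma_2$ is symmetric.
\end{proof}

Although this decomposition is unique, its factors are linearly dependent. Put
\[
\mathbf{h}(0)=\mathbf{0},\qquad \mathbf{h}(1)=\g_0,\qquad \mathbf{h}(*)=\g_0+\g_1+\g_2=\g_3+\g_4.
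\]
For a symbol $s\in\{0,1,*\}$ and a number $x\geq0$, we have
\begin{equation}\label{fit}
x\text{ fits }s
\quad\Longleftrightarrow\quad
x\g_0+\sum\nolimits_{j=1}^{4}\xi_j\g_j=\mathbf{h}(s)\ \text{ for some }\xi_1,\dots,\xi_4\geq0.
\end{equation}
Indeed, for $s=0,1$, coordinates $3$--$6$ force every $\xi_j$ to vanish. For $s=*$, the first coordinate gives $x\leq1$, and conversely one may take $\xi_1=\xi_2=x$ and $\xi_3=\xi_4=1-x$.

\begin{proposition}\label{prop:prescribed}
For $p=1,\dots,\rho$, let there be given patterns $\mathbf{a}_p,\mathbf{b}_p\in\{0,1,*\}^m$, a box $B_p\subseteq\Lambda=[m]^{k-2}$, and labels $\alpha_p,\beta_p\in[M]$. Suppose that for $p\neq p'$:
\begin{enumerate}[\upshape(a)]
\item if $B_p$ meets $B_{p'}$, then $\alpha_p\neq\alpha_{p'}$ and $\beta_p\neq\beta_{p'}$;
\item if a point of $B_p$ is adjacent to a point of $B_{p'}$, then $(\alpha_p,\beta_p)\neq(\alpha_{p'},\beta_{p'})$.
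\end{enumerate}
Then there is a $0/1$ tensor $K$, indexed by $[m+10M]^2\times\Lambda$ and vanishing on $[m]^2\times\Lambda$, with the following property. For every nonnegative $D$ supported on $[m]^2\times\Lambda$, we have $\rk(K+D)\geq9\rho$, with equality if and only if
\begin{equation}\label{patterned}
D=\sum\nolimits_{p=1}^{\rho}\mathbf{x}_p\otimes\mathbf{y}_p\otimes\mathbf{1}_{B_p}
\qquad\text{for some }\mathbf{x}_p\text{ fitting }\mathbf{a}_p\text{ and }\mathbf{y}_p\text{ fitting }\mathbf{b}_p.
\end{equation}
Moreover, every decomposition of $K+D$ with $9\rho$ terms yields a representation \eqref{patterned} in which each $\mathbf{x}_p$ is part of the first factor of some term, that factor being scaled to have an entry equal to $1$.
\end{proposition}

\begin{proof}
Call the first $m$ rows \textit{main} rows, and divide the others into $M$ groups of ten \textit{core} rows. Do the same with the columns. For every $p$ and every $\ell\in B_p$, place in slice $\ell$ of $K$:
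\begin{itemize}
\item the matrix $Q$ in row group $\alpha_p$ and column group $\beta_p$;
\item the vector $\mathbf{h}(a_{pi})$ in main row $i$ and column group $\beta_p$, for each $i\in[m]$;
\item the vector $\mathbf{h}(b_{pj})$ in row group $\alpha_p$ and main column $j$, for each $j\in[m]$.
\end{itemize}
These placements do not overlap, by (a). All other entries of $K$ are zero.

Suppose \eqref{patterned} holds. Write a first factor as a pair consisting of its main part and its part in group $\alpha_p$, and write a second factor likewise with $\beta_p$. For each $p$, take the outer products of $\mathbf{1}_{B_p}$ with the nine matrices
\begin{equation}\label{nine}
(\mathbf{x}_p,\g_0)\otimes(\mathbf{y}_p,\g_0),\qquad
(\boldsymbol{\xi}_{pj},\e_{6+j})\otimes(\mathbf{0},\g_j),\qquad
(\mathbf{0},\g_j)\otimes(\boldsymbol{\eta}_{pj},\e_{6+j}),
\end{equation}
where $j=1,\dots,4$ and the vectors $\boldsymbol{\xi}_{pj},\boldsymbol{\eta}_{pj}\geq0$ are chosen entry by entry using \eqref{fit}. These $9\rho$ terms sum to $K+D$.

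Conversely, consider a decomposition of $K+D$ with at most $9\rho$ terms. Say that a term \textit{belongs to} $p$ if it is positive at a position $(i,j,\ell)$ with $i$ in group $\alpha_p$, $j$ in group $\beta_p$, and $\ell\in B_p$. Vary one index of this position at a time within the support of the term. By (a), all core rows of the term lie in group $\alpha_p$, and all its core columns lie in group $\beta_p$. By (b), changing one coordinate of $\ell$ gives another point of $B_p$. Since $B_p$ is a box, the term vanishes in all slices outside $B_p$. In particular, by (a), it belongs to no other $p'$.

In each slice $\ell\in B_p$, the terms belonging to $p$ decompose a copy of $Q$. By Lemma~\ref{lem:core} there are at least nine of them. So there are exactly nine for every $p$, and there are no other terms. In every slice of $B_p$, their core parts are the nine matrices in \eqref{core}. These matrices have distinct supports, while different slices of one term are proportional. Each of the nine terms is therefore the same in all slices of $B_p$.

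Fix $\ell\in B_p$. By (a), only terms belonging to $p$ contribute to column group $\beta_p$ in this slice. The last four coordinates of $\mathbf{h}$ vanish, so a term with core part $\g_j\otimes\e_{6+j}$ vanishes in the main rows. Symmetrically, a term with core part $\e_{6+j}\otimes\g_j$ vanishes in the main columns. The nine terms thus have the form \eqref{nine}. Now \eqref{fit} shows that $\mathbf{x}_p$ and $\mathbf{y}_p$ fit their patterns, and the entries in the main rows and main columns give \eqref{patterned}. The last assertion can be read off from \eqref{nine}.
\end{proof}

\section{Systems of matrix equations as a single product}\label{sec:systems}

Within one slice, \eqref{patterned} prescribes the product of two matrices that fit given patterns. We now show that one such product can express a system of matrix equations.

\begin{definition}
A \textbf{system} in $d\times d$ matrices is a finite list of equations of the form
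\[
\sum\nolimits_{\nu}L_\nu R_\nu\ \text{ fits }\ \mathcal{P},
\]
where $\mathcal{P}$ is a pattern and each factor $L_\nu,R_\nu$ is either a constant $0/1$ matrix or an unknown matrix. Unknowns have entries in $[0,1]$ and may occur repeatedly. The \textbf{length} of the system is the total number of products in its equations.
\end{definition}

A summand $Z$ abbreviates $ZI$. Given sums of products $\Psi,\Psi'$ and a set $\Gamma$ of positions, the \textit{condition}
\begin{equation}\label{condition}
\Psi=\Psi'\ \text{ on }\Gamma
\end{equation}
abbreviates two equations with a new unknown $W$: both $\Psi+W$ and $\Psi'+W$ fit the pattern with ones on $\Gamma$ and stars elsewhere. These equations imply \eqref{condition}. Conversely, if \eqref{condition} holds and all entries of $\Psi,\Psi'$ are at most $1$, they are solved by taking $W=J-\Psi$ on $\Gamma$ and $W=0$ elsewhere.

\begin{lemma}\label{lem:flatten}
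For every system of length $\sigma$ in $d\times d$ matrices there are patterns $\mathcal{U},\mathcal{V},\mathcal{D}$, each with at most $9\sigma d$ rows and columns, such that the solutions of the system correspond bijectively to the pairs $U,V$ for which $U,V,UV$ fit $\mathcal{U},\mathcal{V},\mathcal{D}$ respectively. Under this correspondence, the two sides of each equation are matching blocks of $UV$ and $\mathcal{D}$, and each left factor $L_\nu$ is a block of $U$.
\end{lemma}

\begin{proof}
For each unknown $Z$ introduce a new unknown $\bar Z$, and replace each occurrence of $Z$ by its own new unknown $Z'$. Add the equation $Z'I+I\bar Z=J$ if this occurrence is a left factor, and $IZ'+I\bar Z=J$ if it is a right factor. The resulting system is equivalent to the original one. It has at most $5\sigma$ products, $3\sigma$ equations, and $4\sigma$ unknowns. Every unknown now occurs only on the left or only on the right, no unknown occurs twice in one equation, and no product of two unknowns occurs twice.

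Let $e$ range over the equations, $\nu$ over the occurrences of products, $X$ over the left unknowns, and $Y$ over the right unknowns. Index the block rows of $\mathcal{U}$ by the $e$ and the $Y$, and the block columns of $\mathcal{V}$ by the $e$ and the $X$. Index the inner blocks by the $\nu$, the $X$, and the $Y$. For a product $L_\nu R_\nu$ in equation $e$, set
\[
\mathcal{U}_{e,\nu}=L_\nu,\qquad\mathcal{V}_{\nu,e}=R_\nu,
\]
with any unknown replaced by a block of stars. If $L_\nu=X$, set also $\mathcal{V}_{\nu,X}=\mathcal{U}_{e,X}=I$. If $R_\nu=Y$, set also $\mathcal{U}_{Y,\nu}=\mathcal{V}_{Y,e}=I$. Let all $\mathcal{V}_{X,X}$ and $\mathcal{U}_{Y,Y}$ be blocks of stars, and let the remaining blocks be zero.

If $U,V$ fit these patterns, the only blocks of $UV$ that can be nonzero are
\begin{align*}
(UV)_{e,e}&=\sum\nolimits_{\nu\text{ in }e}U_{e,\nu}V_{\nu,e},\\
(UV)_{e,X}&=U_{e,\nu}+V_{X,X}&&\text{if }X=L_\nu\text{ for some }\nu\text{ in }e,\\
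(UV)_{Y,e}&=V_{\nu,e}+U_{Y,Y}&&\text{if }Y=R_\nu\text{ for some }\nu\text{ in }e,\\
(UV)_{Y,X}&=I&&\text{if the product }XY\text{ occurs}.
\end{align*}
Let the corresponding blocks of $\mathcal{D}$ be, respectively, the pattern of $e$, $J$, $J$, and $I$, and let its other blocks be zero. The second and third lines then force all occurrences of an unknown to have one value, and they determine $V_{X,X}$ and $U_{Y,Y}$. The first line says that these values solve the system.
\end{proof}

\section{Repeated squaring with one matrix multiplication}\label{sec:squaring}

Let $q\geq4$ be a power of two. In the systems of this section, rows and columns are indexed by the projective line $\PP=\Fq\cup\{\infty\}$. The entries are still real numbers.

Say that a permutation $\pi$ of $\PP\times\PP$ has \textit{cost at most} $\sigma$ if there is a system of length at most $\sigma$, with unknowns $Z,Z'$ and possibly others, having two properties. First, every solution satisfies $Z'\circ\pi=Z$. Second, every nonnegative pair with $Z'\circ\pi=Z$ and $\lVert Z\rVert_E\leq1$ extends to a solution.

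Cost is subadditive under composition, since rearranging entries preserves the $E$-norm. By transposing all equations, any cost bound also holds with the roles of rows and columns exchanged. A fixed permutation of the columns has cost at most $4$, as it is expressed by the condition $Z'=Z\Pi$ on $\PP\times\PP$ for a permutation matrix $\Pi$. The next lemma allows a different permutation in each row.

\begin{lemma}\label{lem:shear}
For every function $\mu:\PP\to\Fq^{\times}$, the permutation $(x,y)\mapsto(x,\mu(x)y)$ has cost at most $48$.
\end{lemma}

\begin{proof}
We first treat translations $(x,y)\mapsto(x,y+f(x))$, where $f:\PP\to\Fq$ is arbitrary and $\infty+f(x)=\infty$. Let $\tr:\Fq\to\mathbb{F}_2$ be the trace. For $\varepsilon\in\mathbb{F}_2$, let $H_\varepsilon(y,\eta)$ be $1$ if $y,\eta\in\Fq$ and $\tr(y\eta)=\varepsilon$, and $0$ otherwise. Impose the three conditions
\begin{align*}
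Z'H_0&=ZH_\varepsilon&&\text{on }\{(x,\eta)\in\PP\times\Fq\mid\tr(f(x)\eta)=\varepsilon\},\quad\varepsilon=0,1,\\
Z'&=Z&&\text{on }\PP\times\{\infty\}.
\end{align*}
They form a system of length $12$. The translated matrix $Z''(x,y)=Z(x,y+f(x))$ satisfies these conditions, because
\[
\sum\nolimits_{\tr(y\eta)=0}Z(x,y+f(x))=\sum\nolimits_{\tr(y\eta)=\tr(f(x)\eta)}Z(x,y).
\]
When $\lVert Z\rVert_E\leq1$, all entries involved are at most $1$, so we obtain a solution of the system.

For any solution, let $v$ be a row of $Z'-Z''$. Then $v(\infty)=0$ and $vH_0=0$. The column $\eta=0$ gives $\sum_y v(y)=0$, and hence
\[
\sum\nolimits_{y\in\Fq}(-1)^{\tr(y\eta)}v(y)=2(vH_0)(\eta)-\sum\nolimits_{y\in\Fq}v(y)=0
\qquad\text{for all }\eta\in\Fq.
\]
The Walsh transform is invertible, so $v=0$. Thus translations have cost at most $12$.

For $\lambda\in\Fq^{\times}$, consider the sequence of maps
\[
y\mapsto\frac1y\mapsto\frac{1+\lambda y}{y}\mapsto\frac{y}{1+\lambda y}
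\mapsto\frac{1}{\lambda+\lambda^2y}\mapsto\lambda+\lambda^2y\mapsto\lambda^2y.
\]
It alternates inversion with translation by $\lambda$, $1/\lambda$, and $\lambda$. This is Hua's identity in characteristic two. As an identity of fractional linear transformations, it holds on all of $\PP$. Every element of $\Fq^\times$ is a square, so in row $x$ we may choose $\lambda$ with $\lambda^2=\mu(x)$. Inversion is a fixed permutation of the columns, so the total cost is at most $3\cdot12+3\cdot4$.
\end{proof}

\begin{proposition}\label{prop:squaring}
There is an absolute integer constant $\kappa$ with the following property. Let $q\geq4$ be a power of two, $m=\kappa q$, and $T=q^2/4-1$. Then there are $m\times m$ patterns $\mathcal{U},\mathcal{V}$ and a $0/1$ matrix $D$ with $d_{11}=d_{22}=0$ such that the equation
\begin{equation}\label{gadget}
UV=D+a\,\e_1\otimes\e_1+b\,\e_2\otimes\e_2,
\qquad U\text{ fits }\mathcal{U},\quad V\text{ fits }\mathcal{V},\quad a,b\in[0,1],
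\end{equation}
has a solution for every $a\in[0,1]$. In every solution, $b/8$ is an entry of $U$, and
\begin{equation}\label{sandwich}
8(a/8)^{2^T}\leq b\leq4(a/4)^{2^T}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\omega$ generate $\Fq^{\times}$, and write $Z[i,j]=Z(\omega^i,\omega^j)$ for $i,j$ modulo $q-1$. Put $w=q/2$, and call the positions $[i,j]$ with $0\leq i,j<w$ the \textit{window}. For a nonnegative $Z$ supported in the window, list its entries row by row as $z_0,\dots,z_T$, so that $z_{iw+j}=Z[i,j]$. Put $\zeta_t=\max_{t\leq t'\leq T}z_{t'}$.

\smallskip
\textit{The product.} Define two rearrangements of $Z$, both supported on $\Fq^\times\times\Fq^\times$, by
\[
X[i,l]=Z[i,i+l],\qquad Y[l,j]=Z[j-l,j].
\]
For $[i,j]$ in the window and $t=iw+j$, put
\[
\Phi_t(Z):=(XY)[i,j]=\sum\nolimits_{s\bmod(q-1)}Z[i,j+s]\,Z[i-s,j].
\]
A nonzero summand has the form $Z[i,j']Z[i',j]$, where $0\leq i',j'<w$ and $j'-j\equiv i-i'$ modulo $q-1$. The two sides of this congruence differ by at most $2w-2<q-1$, so they are equal to the same integer $s$.

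If $s=0$, the summand is $z_t^2$. If $s>0$, its first factor is $z_{t+s}$. If $s<0$, its second factor is $z_{t+|s|w}$. In both of the latter cases one factor is at most $\zeta_{t+1}$, and the remaining factors, as $s$ varies, occupy distinct positions of $Z$. Therefore
\begin{equation}\label{key}
z_t^2\leq\Phi_t(Z)\leq z_t^2+\lVert Z\rVert_E\,\zeta_{t+1}\qquad(0\leq t<T).
\end{equation}

\smallskip
\textit{The system.} We claim that a system of absolutely bounded length expresses the requirements
\begin{equation}\label{chain}
\begin{gathered}
Z\text{ is supported in the window},\qquad 8z_t\leq1\quad(0\leq t\leq T),\\
\lVert Z\rVert_E\leq\tfrac14,\qquad z_{t+1}=\Phi_t(Z)\quad(0\leq t<T).
\end{gathered}
\end{equation}
For the first line, require the sum of eight copies of $Z$ to fit the pattern with stars in the window and zeros elsewhere. For the norm bound, impose the condition $W=ZJ$ everywhere, and require the sum of four copies of $JW$ to fit a block of stars.

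For the recurrence, introduce $X$ and $Y$ as unknowns. On $\Fq^\times\times\Fq^\times$, they are obtained from $Z$ by the permutations $(x,y)\mapsto(x,y/x)$ and $(x,y)\mapsto(y/x,y)$. The first extends to a permutation as in Lemma~\ref{lem:shear}. The second extends to inversion of the row index followed by the transposed version of such a permutation. Both extensions have bounded cost. So do the fixed permutations of rows and columns that give
\[
S_1[i,j]=Z[i,j+1],\qquad S_2[i,j]=Z[i+1,j-w+1].
\]
Impose $XY=S_1$ on the window positions with $j<w-1$, and $XY=S_2$ on those with $j=w-1$ and $i<w-1$.

Every solution of this system satisfies \eqref{chain}. Conversely, if $Z\geq0$ satisfies \eqref{chain}, all entries in the conditions are at most $1$, so $Z$ extends to a solution. This proves the claim. Set $a=8z_0$ and $b=8z_T$.

\smallskip
\textit{The bounds.} Suppose \eqref{chain} holds. By \eqref{key}, $z_{t+1}\geq z_t^2$, which gives the left inequality in \eqref{sandwich}. Taking the maximum of \eqref{key} over all indices from $t$ to $T-1$ gives $\zeta_{t+1}\leq\zeta_t^2+\zeta_{t+1}/4$, and so $\zeta_{t+1}\leq2\zeta_t^2$. Since $\zeta_0\leq1/4$, we have $\zeta_1\leq\zeta_0/2$ and hence $\zeta_0=z_0$. It follows that $2z_T\leq(2z_0)^{2^T}$, which is the right inequality.

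\smallskip
\textit{Existence.} Given $a\in[0,1]$, put $\bar z_t=\frac12(a/4)^{2^t}$. This sequence is nonincreasing, has sum at most $1/6$, and satisfies $\bar z_0=a/8$ and $\bar z_{t+1}=2\bar z_t^2$. If $0\leq z_t\leq\bar z_t$ for all $t$, then \eqref{key} gives
\[
\Phi_t(Z)\leq\bar z_t^2+\bar z_{t+1}/4\leq\bar z_{t+1}.
\]
Thus $(z_0,\dots,z_T)\mapsto(a/8,\Phi_0(Z),\dots,\Phi_{T-1}(Z))$ maps $\prod_t[0,\bar z_t]$ continuously into itself. By Brouwer's theorem it has a fixed point, and this satisfies \eqref{chain} with $8z_0=a$.

\smallskip
\textit{Reduction to \eqref{gadget}.} Apply Lemma~\ref{lem:flatten} to the system. Our first equation makes $Z$ a block of $U$ and $8Z$ a block of $UV$. So $a$ and $b$ appear in $UV$ at two starred positions of $\mathcal{D}$, in different rows and different columns.

Let $\mathcal{W}$ have stars at all other starred positions of $\mathcal{D}$, and zeros elsewhere. Replace $\mathcal{U}$ by $[\,\mathcal{U}\ \ \mathcal{W}\,]$, and append an identity block below $\mathcal{V}$. Form $D$ from $\mathcal{D}$ by replacing the two distinguished stars with $0$ and all other stars with $1$. The entries of the new block of $U$ are slack variables for those other stars. Finally, permute the rows and columns to put $a$ at $(1,1)$ and $b$ at $(2,2)$, and pad with zeros to size $\kappa q$.
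\end{proof}

\section{Existence of doubly exponentially close approximations}\label{sec:examples}

We now place a copy of \eqref{gadget} in each of many slices and pass the output $b$ of each copy to the input $a$ of the next. The labels in Proposition~\ref{prop:prescribed} let all these copies share the same $O(q)$ rows and columns.

\begin{theorem}\label{thm:family}
For each $k\geq2$ there are $c,C>0$ such that the following holds whenever $C\leq r\leq\lfloor n/2\rfloor^{k-1}$. There exist an integer $N\geq c\,r\min(r,n)$ and a family of $n\times\dots\times n$ tensors $A(a,b)$, $a,b\in[0,1]$, having $a$ and $b$ at two fixed positions and fixed zeros and ones elsewhere, such that:
\begin{enumerate}[\upshape(i)]
\item for every $a\in[0,1]$ there is a $b\in[0,1]$ with $\rk(A(a,b))=r$;
\item if $\rk(A(a,b))\leq r$, then $8(a/8)^{2^N}\leq b\leq4(a/4)^{2^N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
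Take $q,m,T,\mathcal{U},\mathcal{V},D$ as in Proposition~\ref{prop:squaring}, and let $1\leq\tau\leq m^{k-2}$. We will choose $q$ and $\tau$ below. Traversing $\Lambda=[m]^{k-2}$ back and forth along its lines gives distinct points $\ell_1,\dots,\ell_\tau$ with consecutive points adjacent.

For odd $t$, let $(\mathcal{U}_t,\mathcal{V}_t,D_t)=(\mathcal{U},\mathcal{V},D)$. For even $t$, interchange the first two rows of $\mathcal{U}$ and $D$, and the first two columns of $\mathcal{V}$ and $D$. Put $j_t=2$ for odd $t$ and $j_t=1$ for even $t$. Copy $t$ then has its input at $(j_{t-1},j_{t-1})$ and its output at $(j_t,j_t)$.

We apply Proposition~\ref{prop:prescribed} with two kinds of indices $p$.
\begin{itemize}
\item For $t\in[\tau]$ and $i\in[m]$, take as patterns column $i$ of $\mathcal{U}_t$ and row $i$ of $\mathcal{V}_t$, and take the box $\{\ell_t\}$. Put $\alpha=i$. Let $\beta\in[m]$ be congruent modulo $m$ to $i$ plus the coordinate sum of $\ell_t$.
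\item For $1\leq t<\tau$, add a \textit{link}. Its first pattern has a star in position $j_t$ and zeros elsewhere, its second pattern is $\e_{j_t}$, and its box is $\{\ell_t,\ell_{t+1}\}$. Its labels are $\alpha=\beta=m+\chi(t)$, where $\chi(t)\in[4km]$.
\end{itemize}
We choose $\chi$ so that two links receive different values whenever their boxes meet or a point of one is adjacent to a point of the other. This can be done greedily. At most $2km$ points are equal or adjacent to a point in the box of a given link, and each point lies in at most two link boxes. So each link conflicts with fewer than $4km$ others.

Hypothesis (a) is now clear. For (b), it remains to note that adjacent points have different coordinate sums modulo $m$. We obtain a tensor $K$ with $\rho=\tau m+\tau-1$ and $M=(4k+1)m$. All its dimensions are at most $\kappa'q$, where $\kappa'=(40k+11)\kappa$.

Let $D(a,b)$ have $D_t$ in slice $\ell_t$, with every input and output position set to $1$, except that the input of the first copy is $a$ and the output of the last is $b$. Let its other slices be zero. If $x_t\in[0,1]$ is the starred entry of link $t$, then \eqref{patterned} says precisely that each copy solves \eqref{gadget} with an input $a_t$ and an output $b_t$ satisfying
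\begin{equation}\label{links}
a_1=a,\qquad b_t=1-x_t=a_{t+1}\quad(1\leq t<\tau),\qquad b_\tau=b.
\end{equation}
For every $a$, the copies can be solved one after another. In any solution, \eqref{sandwich} can be iterated $\tau$ times. Hence $K+D(a,b)$ satisfies (i) and (ii), with $9\rho$ in place of $r$ and with $N=\tau T$.

It remains to choose the sizes. Put $n'=\lfloor n/2\rfloor$, and let $q$ be the largest power of two with $\kappa'q\leq n'$ and $18\kappa q\leq r$. Since $n'\geq r^{1/(k-1)}$, we have $q\geq4$ if $C$ is large enough. Also $q\geq c_1\min(r,n)$, where $c_1>0$ depends only on $k$. Put
\[
\tau=\min\{m^{k-2},\lfloor r/(18m)\rfloor\}\geq1,
\qquad\text{so that}\qquad 9(\rho+1)\leq18\tau m\leq r.
\]
Note that $T\geq q^2/8$. If $\tau=\lfloor r/(18m)\rfloor$, then $\tau\geq r/(36m)$ and $N\geq rq/(288\kappa)$. Otherwise $\tau=m^{k-2}$ and $r\geq36m$, so the maximality of $q$ gives $2\kappa'q>n'$. In this case
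\[
N\geq\frac{q^k}{8}\geq\frac{(n')^k}{8(2\kappa')^k}\geq\frac{rn'}{8(2\kappa')^k}.
\]
In both cases $N\geq c\,r\min(r,n)$ for a suitable $c$.

Place $K+D(a,b)$ in the corner $[n']^k$ of an $n\times\dots\times n$ zero tensor. In the disjoint cube $\{n'+1,\dots,2n'\}^k$, put ones at $r-9\rho$ of the $(n')^{k-1}$ positions whose coordinate sum is divisible by $n'$. These entries are isolated, so they raise the nonnegative rank by exactly $r-9\rho$. The resulting tensor is $A(a,b)$.
\end{proof}

\begin{corollary}\label{cor:gap}
Let $c,C$ be as in Theorem~\ref{thm:family}, and let $C\leq r\leq\lfloor n/2\rfloor^{k-1}$. There is an $A\in\{0,1\}^{n\times\dots\times n}$ with $\rk(A)>r$ whose nonnegative rank becomes $r$ when one of its zeros is replaced by a suitable number $b$ satisfying
\[
0<b\leq2^{-2^{c\,r\min(r,n)}}.
\]
\end{corollary}

\begin{proof}
Take $A=A(1,0)$. By (ii), $\rk(A)>r$. By (i) and (ii), $\rk(A(1,b))=r$ for some $b$ with $0<b\leq4^{1-2^N}\leq2^{-2^N}$.
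\end{proof}

The same small numbers can be forced into the parameters of an exact decomposition.

\begin{theorem}\label{thm:parameters}
Let $c,C$ be as in Theorem~\ref{thm:family}, and let $C\leq r\leq\lfloor n/2\rfloor^{k-1}$. There is an $A\in\{0,1\}^{n\times\dots\times n}$ with $\rk(A)=r$ such that, in every decomposition \eqref{ntd} with $r$ terms, some $\mathbf{u}_p$ has a positive entry that is at most $2^{-2^{c\,r\min(r,n)}}$.
\end{theorem}

\begin{proof}
Repeat the construction in Theorem~\ref{thm:family} with one more link, for $t=\tau$, whose box is $\{\ell_\tau\}$. Each point still lies in at most two link boxes, so the labels can be chosen as before. Use $D(1,1)$, and add $r-9(\tau m+\tau)\geq0$ isolated ones. The result is a $0/1$ tensor $A$.

In \eqref{links} we now have $a_1=1$, and the last equation becomes $b_\tau=1-x_\tau$. This can always be satisfied, so $\rk(A)=r$. Every minimal decomposition of $A$ gives a solution, and in every solution $0<b_\tau\leq2^{-2^N}$. By Propositions~\ref{prop:squaring} and~\ref{prop:prescribed}, the first factor of some term is proportional to a nonnegative vector having both $1$ and $b_\tau/8$ among its entries. After normalization in the $l^1$-norm, it has an entry in $(0,b_\tau/8]$.
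\end{proof}

\section{Nonexistence of much closer approximations}\label{sec:optimal}

We will use the following result of Jeronimo, Perrucci, and Tsigaridas.

\begin{theorem}[{\cite[Theorem 1]{JPT}}]\label{thm:JPT}
Let a subset of $\mathbb{R}^{\nu}$, $\nu\geq2$, be defined by a conjunction of $s$ polynomial equations and weak inequalities, and let $\mathcal{C}$ be a compact connected component of it. Suppose that the defining polynomials and a further polynomial $f$ have integer coefficients of absolute value at most $H$ and degrees at most an even integer $d$. If the minimum of $f$ on $\mathcal{C}$ is nonzero, then its absolute value is at least
\[
\bigl(2^{4-\nu/2}\tilde Hd^{\nu}\bigr)^{-\nu2^{\nu}d^{\nu}},\qquad\tilde H=\max\{H,2\nu+2s\}.
\]
\end{theorem}

In both applications below, $\nu\leq krn+1$, $d=2k$, and $s,H\leq n^k+3krn+2$. The bound is then at least
\[
\epsilon:=2^{-2^{C_1rn}},
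\]
where $C_1$ depends only on $k$.

\begin{proposition}\label{prop:lower}
For each $k\geq2$ there is a $C$ such that the following holds for all $n,r\geq1$ and all $A\in\{0,1\}^{n\times\dots\times n}$.
\begin{enumerate}[\upshape(a)]
\item If $\rk(A)>r$, then $\lVert A-X\rVert_E\geq\lVert A-X\rVert_F\geq2^{-2^{Crn}}$ for all $X\in\mathcal{S}_r$.
\item If $\rk(A)=r$, then $A$ has a decomposition \eqref{ntd} in which all weights and all nonzero vector entries are at least $2^{-2^{Crn}}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\mathbf{x}\in\mathbb{R}^{krn}$, let $P(\mathbf{x})$ be the sum of the $r$ outer products whose factors are listed in $\mathbf{x}$.

(a) We may assume $\lVert A-X\rVert_F\leq1$. Then every term in a decomposition of $X$ has entries at most $2$. Rescaling its factors to have equal largest entries gives $X=P(\mathbf{x})$ with $\mathbf{x}\in[0,2]^{krn}$. The polynomial $f(\mathbf{x})=\lVert A-P(\mathbf{x})\rVert_F^2$ is positive on this cube. It has degree $2k$ and integer coefficients of absolute value at most $\max(n^k,2)$. By Theorem~\ref{thm:JPT}, $\lVert A-X\rVert_F^2\geq\epsilon$.

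(b) The same rescaling gives $A=P(\mathbf{x}^{\circ})$ with $\mathbf{x}^{\circ}\in[0,1]^{krn}$. Consider the set of $(\mathbf{x},y)\in[0,1]^{krn+1}$ satisfying
\[
P(\mathbf{x})=A,\qquad x_i=0\ \text{ if }x_i^{\circ}=0,\qquad x_i\geq y\ \text{ if }x_i^{\circ}>0.
\]
It is compact, and one of its components contains a point with $y>0$. Applying Theorem~\ref{thm:JPT} to $f=-y$ on that component gives a point with $y\geq\epsilon$. After normalization, the nonzero vector entries of this decomposition are at least $\epsilon/n$, and its weights are at least $\epsilon^k$. Both parts follow for $C$ sufficiently large.
\end{proof}

Together with Corollary~\ref{cor:gap}, part (a) proves \eqref{main}. Part (b) shows that the top exponent in Theorem~\ref{thm:parameters} is also optimal up to a constant factor when $r$ is at least a fixed fraction of $n$.

\begin{corollary}\label{cor:theta}
For each fixed $k\geq2$, we have $\gamma_k(n)=2^{-2^{\Theta(n^k)}}$ as $n\to\infty$. The same holds with the $F$-norm in place of the $E$-norm.
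\end{corollary}

\begin{proof}
For the lower bound, use Proposition~\ref{prop:lower}(a) and $r<n^{k-1}$. For the upper bound, take $r=\lfloor n/2\rfloor^{k-1}$ in Corollary~\ref{cor:gap}, so that $r\min(r,n)\geq\lfloor n/2\rfloor^k$. A perturbation of one entry has the same size in both norms.
\end{proof}

\section{Kullback--Leibler divergence}

The existence results in \cite{LC} also treat Bregman divergences, the main example being
\[
D_{\operatorname{KL}}(A,X)=\sum\nolimits_{\mathbf{j}}\Bigl[a_{\mathbf{j}}\log\frac{a_{\mathbf{j}}}{x_{\mathbf{j}}}-a_{\mathbf{j}}+x_{\mathbf{j}}\Bigr].
\]
We take $0\log0=0$ and extend this function of $X$ continuously to all $X\geq0$, allowing the value $+\infty$. Positive tensors are dense in $\mathcal{S}_r$, so the extension does not change the infimum over $\mathcal{S}_r$.

\begin{proposition}
After enlarging $C$, both \eqref{main} and Corollary~\ref{cor:theta} remain true with $D_{\operatorname{KL}}(A,X)$ in place of $\lVert A-X\rVert_E$.
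\end{proposition}

\begin{proof}
If $X$ is obtained from $A$ by replacing one zero with $b$, then $D_{\operatorname{KL}}(A,X)=b$. This gives the upper bounds. For $a\in\{0,1\}$ and $x\geq0$, we have
\[
a\log(a/x)-a+x\geq(\sqrt a-\sqrt x)^2.
\]
This is an equality for $a=0$, and it follows from $\log\sqrt x\leq\sqrt x-1$ for $a=1$. If $D_{\operatorname{KL}}(A,X)\leq1$, it implies $\sqrt{a_{\mathbf{j}}}+\sqrt{x_{\mathbf{j}}}\leq3$ for all $\mathbf{j}$, and hence $\lVert A-X\rVert_F^2\leq9D_{\operatorname{KL}}(A,X)$. The lower bounds now follow from Proposition~\ref{prop:lower}(a).
\end{proof}

This limits what samples can reveal about the parsimonious na\"{\i}ve Bayes model of \cite[Section 4]{LC}. Normalize the two tensors in Corollary~\ref{cor:gap} to have sum $1$. The first becomes the uniform distribution on a subset of $[n]^k$ and requires more than $r$ hidden states. The second requires exactly $r$. Their total variation distance is at most $b$, so any test between them based on $s$ independent samples has error probabilities summing to at least $1-sb$. For fixed $k$ and $r=\lfloor n/2\rfloor^{k-1}$, making both error probabilities at most $1/3$ therefore takes $2^{2^{\Omega(n^k)}}$ samples, although there are only $n^k$ possible outcomes.

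\section{Aside: order of contact}

One may also ask how quickly the distance in \eqref{positive} grows as a tensor leaves $\mathcal{S}_r$ along a line. For ordinary matrix rank, the answer is controlled by minors. Suppose $A$ has rank at most $r$ but some matrix $A+aB$ does not. Then some minor of order $r+1$ is a nonzero polynomial in $a$ of degree at most $r+1$. Since minors are locally Lipschitz, the distance from $A+aB$ to the matrices of rank at most $r$ is at least a positive constant times $a^{r+1}$ for small $a>0$.

For nonnegative rank, in the range of Theorem~\ref{thm:family}, we have instead
\[
A(0,0)\in\mathcal{S}_r,\qquad0<\dist(A(a,0),\mathcal{S}_r)\leq a^{2^N}\quad\text{for }0<a\leq1.
\]
Thus a coordinate ray from a $0/1$ matrix of size $2r\times2r$ can leave $\mathcal{S}_r$ immediately and still be tangent to it to order $2^{\Omega(r^2)}$.

Two cases remain open. The bounds in \eqref{main} do not match when $r=o(n)$. Also, our construction relies on zero entries, and we do not know whether strictly positive tensors with bounded integer entries can come equally close to lower nonnegative rank.

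\end{document}
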